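# Sample size limits for threshold tuning from one correlated record: The CUSUM detector without resetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We want to tune a detector threshold from one nominal record so that, with probability $1-\rho$, the false alarm rate is within $\epsilon$ of an acceptable rate $1-\gamma<1/2$. For independent detector outputs, the sample size is governed by the variance $\gamma(1-\gamma)$. We consider the correlated output of a CUSUM detector without resetting. Its increments are independent and identically distributed, with negative mean and variance at most $\kappa$ times the squared mean, where $\kappa>(1-\gamma)/\gamma$. The acceptable rate is assumed attainable, and the output distribution continuous away from zero. We show that $\gamma^2\kappa$ is the sharp bound on the asymptotic variance of the alarm count. As $\epsilon\to0$, the shortest record that works for all such increment laws lies, to leading order, between $z_{\rho/2}^2\gamma^2\kappa/\epsilon^2$ and $2\ln(2/\rho)\gamma^2\kappa/\epsilon^2$, where $z_{\rho/2}$ is the Gaussian quantile. The ratio of these bounds tends to one as $\rho\to0$. In contrast, an order statistic of the record, or of a random subsample, needs a worst-case record length of order $1/(\rho\epsilon^2)$.

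## I. Introduction

An anomaly detector is useful only as long as its operators trust the alarms. Its threshold is therefore tuned to an acceptable false alarm rate, often from a record of the detector output under nominal behavior. Collecting this record takes plant time, so we want to know how long it has to be.

Umsonst, Ruths, and Sandberg [1] give three sample sizes for independent and identically distributed (i.i.d.) detector outputs. The smallest has the leading term
$$
z_{\rho/2}^2\,\gamma(1-\gamma)/\epsilon^2, \tag{1}
$$
where $1-\gamma$ is the acceptable rate, $\epsilon$ the tolerance, and $\rho$ the permitted failure probability. They also test it on a cumulative sum (CUSUM) detector without resetting, whose outputs are correlated. There, $34.1\,\%$ of the thresholds miss the tolerance, instead of the intended $5\,\%$. They propose to draw a random subsample from a longer record, and they leave the minimum length of that record open.

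In this work, we study that length when the CUSUM increments are i.i.d. with negative mean, and the ratio of their variance to their squared mean is at most a known $\kappa$. We take $\gamma>1/2$ and $\kappa>(1-\gamma)/\gamma$, and impose the attainability and continuity conditions of Section II. We make three contributions.

First, we prove that the asymptotic variance of the alarm count at the $\gamma$-quantile is at most $\gamma^2\kappa$, and that this bound is sharp. We also find the sharp bound for $\gamma<1/2$, which has a different form.

Second, we show that every estimator needs at least $z_{\rho/2}^2\gamma^2\kappa/\epsilon^2$ samples in the worst case, to leading order as $\epsilon\to0$. We give an estimator for which $2\ln(2/\rho)\gamma^2\kappa/\epsilon^2$ samples suffice, to the same order. *Thus, when first $\epsilon$ and then $\rho$ tend to zero, the correlation multiplies the sample size (1) by exactly $\gamma\kappa/(1-\gamma)$.* Without a bound on $\kappa$, no finite record suffices.

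Third, we show that order statistics need a worst-case sample size of order $1/(\rho\epsilon^2)$ in the same limit, with or without random subsampling. The logarithmic dependence on $\rho$ that they have for i.i.d. outputs is lost.

In the literature, bootstrap methods give asymptotic guarantees for control charts [2]. The detector considered here obeys the waiting time recursion of a single-server queue, for which Pitts [3] studies nonparametric estimation of the stationary distribution under a fixed input law. Whitt [4] approximates simulation run lengths in heavy traffic, and [5] evaluates variance constants for given input laws.

The closest finite sample results known to us are those of Łatuszyński, Miasojedow, and Niemiro [6] for general Markov chains. They bound the mean square error by regeneration and obtain logarithmic dependence on $\rho$ by taking medians. Their explicit bounds need drift and minorization constants, whereas ours need only $\kappa$ and come with lower bounds.

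Our variance bound is in the spirit of Kingman's bound on the mean waiting time [7]. It combines Marshall's idle time identity [8] with Lorden's inequality [9], and a related bound for renewal functions is due to Daley [10]. The influence function in our estimator is Catoni's [11]. He also showed that the empirical mean has Chebyshev-type worst-case deviations when only a variance is known, which is the phenomenon behind our third contribution.

*Notation:* The order statistics of $y(1),\dots,y(N)$ are $y_{(1)}\le\dots\le y_{(N)}$, and $y_{(N+1)}=\infty$. We write $\mathrm{prob}$, $\mathbb E$, $\mathrm{Var}$, and $\mathbf 1$ for probability, expectation, variance, and the indicator function. The upper $\rho/2$-quantile of the standard Gaussian distribution is $z_{\rho/2}$.

## II. Problem formulation

In this section, we describe the detector and define the shortest record for tuning it.

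### A. The CUSUM detector without resetting

The detector used in [1] is
$$
y(k+1)=\max\bigl(0,\,y(k)+X(k)\bigr),\qquad y(0)=0, \tag{2}
$$
where $X(k)=\|r(k)\|_2^2-\delta$ for a residual $r(k)$ and a constant $\delta>0$. An alarm is raised whenever $y(k)>J$, and alarms do not change the state.

**Assumption 1.** The increments $X(k)$ are i.i.d. with law $P$, mean $-\mu<0$, and finite variance $\sigma^2$. We write $\kappa_P=\sigma^2/\mu^2$.

This assumption is in force throughout. Our guarantees allow arbitrary real increments. The laws in our lower bounds are bounded and supported in $[-1,\infty)$, so after scaling by $\delta$ they are laws of $\|r\|_2^2-\delta$.

We use some standard facts about (2), see [12]. Let $S_n=X(0)+\dots+X(n-1)$. Then $y(k)$ is distributed as $\max_{n\le k}S_n$, so it is stochastically smaller than $W=\sup_{n\ge0}S_n$. The distribution function $F$ of $W$ is the stationary distribution function, and $1-F(J)$ is the long-run false alarm rate.

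The visits to zero split the output into i.i.d. cycles. The cycle length $\tau=\min\{k\ge1:y(k)=0\}$ has mean $1/F(0)<\infty$, and for nonnegative or integrable $f$,
$$
\mathbb E\sum_{k=0}^{\tau-1}f(y(k))=\mathbb E\tau\;\mathbb Ef(W). \tag{3}
$$

### B. The problem of the shortest record

For the tuning problem, we assume
$$
\tfrac12<\gamma<1,\qquad \kappa>\frac{1-\gamma}{\gamma},\qquad 0<\rho<\tfrac12,\qquad 0<\epsilon<\min\bigl(\gamma-\tfrac12,\ \gamma(1-\gamma)\bigr).
$$

**Definition 1.** The class $\mathcal P_\kappa$ consists of the laws with $\kappa_P\le\kappa$ for which $F(0)\le\gamma$ and $F$ is continuous on $(0,\infty)$. A threshold $J$ is *acceptable* if $|F(J)-\gamma|\le\epsilon$.

The conditions on $F$ ensure that some threshold has false alarm rate exactly $1-\gamma$. Lemma 1 below shows that the class would be empty for $\kappa<(1-\gamma)/\gamma$.

**Problem 1.** Determine the smallest $N$, denoted by $N^*$, for which a possibly randomized estimator $\tilde J$ based on $y(1),\dots,y(N)$ satisfies
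$$
\mathrm{prob}\{|F(\tilde J)-\gamma|\le\epsilon\}\ge1-\rho\qquad\text{for all }P\in\mathcal P_\kappa. \tag{4}
$$

The estimator may depend on $\gamma,\kappa,\epsilon$, and $\rho$. We also consider a smaller class of estimators.

**Definition 2.** An estimator is a *rank rule* if $y_{(m)}\le\tilde J\le y_{(m+1)}$, where the possibly random rank $m\in\{1,\dots,N\}$ is independent of the increments. The smallest $N$ for which a rank rule satisfies (4) is denoted by $N_{\mathrm{rank}}$.

The estimator of [1] is a rank rule with $m=\lfloor N\gamma\rfloor$. An order statistic of a uniformly random subsample, as used in the experiment of [1], is also a rank rule. Indeed, the ranks of the selected samples form a uniformly random subset of $\{1,\dots,N\}$, whatever the record is.

## III. Finite sample guarantees

In this section, we bound the variance of the alarm count and use the bound to obtain guarantees for two estimators.

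### A. The variance of the alarm count from two moments

Let $t(w)$ be the expected time for a detector started at $w$ to reach zero. This function is nondecreasing, and $t(0)=0$. Let $I=-S_\tau\ge0$.

We use Lorden's inequality [9, Theorem 1]: the first partial sum of i.i.d. copies of $I$ that exceeds a level $w\ge0$ does so by at most $\mathbb EI^2/\mathbb EI$ on average. The same bound then holds for the first partial sum that reaches $w>0$.

**Lemma 1.** The number $\omega=\mathbb EI^2/(\mu\,\mathbb EI)$ satisfies $1/F(0)\le\omega\le\kappa_P+1$. For $J\ge0$ and $\phi=F(J)$,
$$
2\,\mathbb E\{t(W)\mathbf 1_{W>J}\}\le\kappa_P+1+(1-2\phi)\,\omega. \tag{5}
$$
Furthermore, $\mathbb Et(W)\le\kappa_P$ and $\mathbb E\tau^2<\infty$.

*Proof.* Since $y(k)=S_k$ for $k<\tau$,
$$
S_{\min(\tau,n)}^2=\sum_{k<\min(\tau,n)}\bigl(2y(k)X(k)+X(k)^2\bigr).
$$
Here $X(k)$ is independent of $y(k)$ and of the event $\{k<\tau\}$. The left-hand side is nonnegative, so taking expectations, letting $n\to\infty$, and using (3) gives $2\mu\mathbb EW\le\sigma^2+\mu^2$. The sum up to $\tau$ is therefore absolutely integrable, and we obtain Marshall's identity
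$$
\mathbb EI^2=\mathbb E\tau\,(\sigma^2+\mu^2-2\mu\mathbb EW).
$$
Wald's identity gives $\mathbb EI=\mu\mathbb E\tau$. Hence,
$$
\omega=\kappa_P+1-2\mathbb EW/\mu\le\kappa_P+1, \tag{6}
$$
while $\mathbb EI^2\ge(\mathbb EI)^2$ gives $\omega\ge\mathbb E\tau=1/F(0)$.

A detector started at $w>0$ reaches zero at the first $n$ with $-S_n\ge w$. This is the end of a cycle of the detector started at zero. At that time, $-S_n$ is the first partial sum of the cycles' copies of $I$ that reaches $w$. Lorden's inequality and Wald's identity give $t(w)\le w/\mu+\omega$. Thus,
$$
\mathbb E\{t(W)\mathbf 1_{W>J}\}\le\mathbb EW/\mu+(1-\phi)\omega,
$$
and (6) yields (5).

Next, take $J=0$, so that $\phi\ge1/(\kappa_P+1)$. The right-hand side of (5) is at most $\kappa_P-1+1/\phi$ if $\phi\ge1/2$, and at most $2(1-\phi)(\kappa_P+1)$ otherwise. Both are at most $2\kappa_P$.

Finally, $\tau(\tau-1)/2=\sum_{k=1}^{\tau-1}(\tau-k)$ has the finite mean $\mathbb E\tau\,\mathbb Et(W)$, by the Markov property and (3). ∎

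Fix $J\ge0$ and $\phi=F(J)$, and define
$$
f(w)=\phi-\mathbf 1_{w\le J},\qquad Z=\sum_{k=0}^{\tau-1}f(y(k)),\qquad V(J)=\frac{\mathbb EZ^2}{\mathbb E\tau}.
$$
By (3), $\mathbb EZ=0$. Let $C_n(J)=\sum_{k=1}^n\mathbf 1_{y(k)\le J}$, so that $n-C_n(J)$ is the alarm count. Since $\mathbb E\tau^2<\infty$, the regenerative central limit theorem [12, Ch. VI] states that $(C_n(J)-n\phi)/\sqrt n$ is asymptotically Gaussian with mean zero and variance $V(J)$.

Let $g(w)$ be the expected sum of $f(y(k))$ for a detector started at $w$, from time $0$ until just before it reaches zero. In particular, $g(0)=0$.

**Lemma 2.** The function $g$ is nondecreasing, $0\le g\le\phi t$, and
$$
V(J)=2\,\mathbb E\{f(W)g(W)\}-\phi(1-\phi). \tag{7}
$$

*Proof.* Drive detectors $y^w$ and $y^0$, started at $w$ and $0$, with the same increments. When $y^w$ first reaches zero, $y^0$ has completed a number of cycles that is a stopping time with finite mean. By Wald's identity, the sum of $f(y^0(k))$ over these cycles has mean zero. From then on, the detectors coincide. Therefore,
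$$
g(w)=\mathbb E\sum_{k\ge0}\bigl(f(y^w(k))-f(y^0(k))\bigr).
$$
Each term is nonnegative and nondecreasing in $w$. The bound $g\le\phi t$ follows from $f\le\phi$.

For (7), write
$$
Z^2=\sum_{k<\tau}\Bigl(2f(y(k))\sum_{j=k}^{\tau-1}f(y(j))-f(y(k))^2\Bigr).
$$
Given the past at time $k<\tau$, the inner sum has mean $g(y(k))$. This includes $k=0$, because $\mathbb EZ=0$. Now use (3) and $\mathbb Ef(W)^2=\phi(1-\phi)$. ∎

**Theorem 1.** Under Assumption 1, for every $J\ge0$ and $\phi=F(J)$,
$$
V(J)\le
\begin{cases}
\phi^2\kappa_P, & \phi\ge1/2,\\[2pt]
2\phi^2(1-\phi)(\kappa_P+1)-\phi(1-\phi), & \phi<1/2.
\end{cases} \tag{8}
$$
The bound is sharp. For every $\phi\in(0,1)$ and $\kappa_0>(1-\phi)/\phi$, there is a sequence of bounded laws with $F(0)\to\phi$ and $\kappa_P\to\kappa_0$ along which (8) becomes an equality in the limit at $J=0$.

*Proof.* The function $f$ equals $\phi$ above $J$ and is nonpositive elsewhere. Lemma 2 and (5) give
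$$
V(J)\le2\phi^2\,\mathbb E\{t(W)\mathbf 1_{W>J}\}-\phi(1-\phi)\le\phi^2\bigl(\kappa_P+1+(1-2\phi)\omega\bigr)-\phi(1-\phi).
$$
For $\phi\ge1/2$, insert $\omega\ge1/F(0)\ge1/\phi$. For $\phi<1/2$, insert $\omega\le\kappa_P+1$. This proves (8).

For sharpness, note that $Z=F(0)\tau-1$ when $J=0$, so $V(0)=\mathrm{Var}\,\tau/(\mathbb E\tau)^3$. In both examples below, $\kappa_P\to\kappa_0$ and $\tau$ decreases pathwise to a limit $\tau_*$ as $\eta\downarrow0$. The first two moments of $\tau$ converge by Lemma 1 and dominated convergence.

For $\phi\ge1/2$, let $K$ take the values $M$, $-1$, and $0$ with probabilities
$$
p=\frac{\phi^2(1+\kappa_0)-\phi}{M(M+1)},\qquad d=\phi+Mp,\qquad q=1-d-p. \tag{9}
$$
These are positive for a large integer $M$, and they give $\mathbb EK=-\phi$ and $\mathrm{Var}\,K=\phi^2\kappa_0$. Take $X=K+\eta\mathbf 1_{K\ge0}$. Then $\tau_*$ is the time at which the walk with steps $K$ first hits $-1$. Wald's two identities give $\mathbb E\tau_*=1/\phi$ and $\mathrm{Var}\,\tau_*=\kappa_0/\phi$. Thus, $V(0)\to\phi^2\kappa_0$.

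For $\phi<1/2$, let $d=1/(1+\kappa_0)$, and let $X$ take the values $-1$, $\eta$, and $0$ with probabilities $d$, $d(1-\phi)/\phi$, and $1-d/\phi$. If the first step is $\eta$, then $\tau_*-1$ is geometric on $\{1,2,\dots\}$ with parameter $d$. Otherwise, $\tau_*=1$. Hence,
$$
\mathbb E\tau_*=\frac1\phi,\qquad \mathbb E\tau_*^2=\frac{1+2(1-\phi)(1+\kappa_0)}{\phi},
$$
which gives the second line of (8). ∎

Note that the symmetry between $\gamma$ and $1-\gamma$ of the i.i.d. problem does not carry over to this detector.

Next, we pass to a finite record. The decomposition is the one used in [6], and monotonicity lets us drop its boundary term.

**Lemma 3.** For $n\ge1$, $J\ge0$, and $\phi=F(J)$,
$$
0\le\mathbb EC_n(J)-n\phi\le\kappa_P,\qquad \mathrm{Var}\,C_n(J)\le(n+\kappa_P+1)V(J).
$$

*Proof.* Let $T$ be the first $k\ge n+1$ with $y(k)=0$, and set
$$
A=\sum_{k=0}^nf(y(k))=(n+1)\phi-1-C_n(J),\qquad B=\sum_{k=n+1}^{T-1}f(y(k)).
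$$
Since $y(k)$ is stochastically smaller than $W$, we have $\mathbb EC_n(J)\ge n\phi$ and
$$
\mathbb E|B|\le\mathbb ET-n-1=\mathbb Et(y(n+1))\le\kappa_P. \tag{10}
$$
The variable $A+B$ is a sum of copies of $Z$ up to a bounded stopping time. Wald's identities give $\mathbb E(A+B)=0$ and $\mathrm{Var}(A+B)=V(J)\mathbb ET$. The first identity and (10) prove the upper bound on the mean.

Given $X(0),\dots,X(n)$, the mean of $B$ is $g(y(n+1))$. Both this mean and $A$ are nondecreasing functions of these independent increments, and such functions are nonnegatively correlated [13]. Therefore, $\mathrm{Var}\,A\le\mathrm{Var}(A+B)$, and (10) completes the proof. ∎

### B. Finite guarantees from order statistics

For $P\in\mathcal P_\kappa$, choose $J_\pm\ge0$ with $F(J_\pm)=\gamma\pm\epsilon$. A nonnegative threshold can be unacceptable only if it lies below $J_-$ or above $J_+$. If $F(0)>\gamma-\epsilon$, the first kind of failure is impossible, and we omit $J_-$. Since $\gamma-\epsilon>1/2$, Theorem 1 gives $V(J_\pm)\le(\gamma\pm\epsilon)^2\kappa$.

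**Proposition 1.** Let $P\in\mathcal P_\kappa$, and let $\tilde J$ be a rank rule with $m=\lfloor N\gamma\rfloor$.

1. If $N\epsilon>\kappa+1$, then
$$
\mathrm{prob}\{|F(\tilde J)-\gamma|>\epsilon\}\le\frac{2(\gamma^2+\epsilon^2)\kappa\,(N+\kappa+1)}{(N\epsilon-\kappa-1)^2}. \tag{11}
$$
2. If $P$ is fixed, $F(0)<\gamma$, and $N=\lceil z_{\rho/2}^2\gamma^2\kappa/\epsilon^2\rceil$, then the upper limit of this probability as $\epsilon\to0$ is at most $\rho$.

*Proof.* A failure implies $C_N(J_-)>N\gamma-1$ or $C_N(J_+)\le N\gamma$. By Lemma 3, either event is a deviation from the mean of at least $N\epsilon-\kappa-1$. Chebyshev's inequality gives (11).

For the second part, fix $J_0$ with $F(J_0)=\gamma$. The cycle sums $Z$ for $J_\pm$ and for $J_0$ differ by at most $\tau$, and their mean absolute difference is at most $2\epsilon\mathbb E\tau$. The difference therefore tends to zero in mean square. By Wald's second identity and (10), the three variables
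$$
(C_N(J)-NF(J))/\sqrt N,\qquad J\in\{J_-,J_0,J_+\},
$$
differ by terms that vanish in probability. The one for $J_0$ is asymptotically Gaussian with variance at most $\gamma^2\kappa$. Since $\epsilon\sqrt N\to z_{\rho/2}\gamma\sqrt\kappa$, the claim follows. ∎

The second part is the analogue of (1), but it is not uniform over $\mathcal P_\kappa$. The uniform bound (11) scales with $1/\rho$, and Theorem 4 will show that rank rules cannot avoid this.

### C. Finite guarantees from restarted blocks

One large increment can keep the detector in alarm for a long part of the record. To limit its effect, we split a record of length $N=n\ell$ into $\ell$ blocks and subtract the running minimum in each:
$$
y_j(i)=y(jn+i)-\min_{0\le k\le i}y(jn+k),\qquad 1\le i\le n,\quad 0\le j<\ell.
$$
This uses only the recorded outputs and does not change how the detector operates. Let $F_j(J)=\frac1n\sum_{i=1}^n\mathbf 1_{y_j(i)\le J}$. With Catoni's function $\psi(x)=\mathrm{sign}(x)\ln(1+|x|+x^2/2)$, define
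$$
\tilde J=\min\Bigl\{J\ge0:\ \sum_{j=0}^{\ell-1}\psi\bigl(\lambda(F_j(J)-\gamma)\bigr)\ge0\Bigr\}. \tag{12}
$$
For $\lambda>0$, the sum is a nondecreasing, right-continuous step function of $J$ that is eventually positive. Hence, the minimum exists.

**Theorem 2.** Let $n>\kappa/\epsilon$, and set
$$
\epsilon_n=\epsilon-\frac\kappa n,\qquad s=\frac{(\gamma+\epsilon)^2\kappa\,(n+\kappa+1)}{n^2},\qquad\lambda=\frac{\epsilon_n}{s+\epsilon_n^2}.
$$
If $\ell\ge2\ln(2/\rho)\,(1+s/\epsilon_n^2)$, then the estimator (12) satisfies (4). In particular,
$$
N^*\le\frac{2\ln(2/\rho)\,\gamma^2\kappa}{\epsilon^2}\bigl(1+\mathcal O(\sqrt\epsilon)\bigr), \tag{13}
$$
where the implied constant depends only on $\gamma$.

*Proof.* First, consider one block, with initial state $w$, increment sums $S'_i$, and $L_i=\min_{0\le k\le i}S'_k$. The output is $S'_i+\max(w,-L_i)$, and its running minimum is $\max(0,w+L_i)$. Thus, $y_j(i)=S'_i-L_i$, which is the output of a detector started at zero at the beginning of the block. The variables $nF_j(J)$ are therefore i.i.d. copies of $C_n(J)$.

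Next, each of the events $\tilde J<J_-$ and $\tilde J>J_+$ implies $\sum_j\psi(\lambda Y_j)\ge0$, where $Y_j=F_j(J_-)-\gamma$ or $Y_j=\gamma-F_j(J_+)$, respectively. By Lemma 3, $\mathrm{Var}\,Y_j\le s$ and $\mathbb EY_j=-b$ for some $b\in[\epsilon_n,\epsilon+\kappa/n]$. Since $e^{\psi(x)}\le1+x+x^2/2$ for all real $x$, Markov's inequality bounds the probability of either event by
$$
\Bigl(1-\lambda b+\tfrac12\lambda^2(s+b^2)\Bigr)^\ell.
$$
The base decreases in $b$ for $b\le1/\lambda$. Using $(\gamma+\epsilon)^2\ge4\gamma\epsilon\ge2\epsilon$, we obtain
$$
1/\lambda=\epsilon_n+s/\epsilon_n\ge\epsilon+\kappa/n.
$$
The worst case is thus $b=\epsilon_n$, which gives
$$
\Bigl(1-\frac{\epsilon_n^2}{2(s+\epsilon_n^2)}\Bigr)^\ell\le\frac\rho2.
$$

Finally, choose $n=\lceil\kappa\epsilon^{-3/2}\rceil$ and the smallest admissible $\ell$. Then $\epsilon_n\ge\epsilon(1-\sqrt\epsilon)$, $ns=\gamma^2\kappa(1+\mathcal O(\epsilon))$, and
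$$
n\ell\le n+2\ln(2/\rho)\,(n+ns/\epsilon_n^2).
$$
This proves (13). ∎

## IV. Lower bounds on the sample size

In this section, we construct increment laws whose false alarm rate is explicit in a limit. We use them to bound $N^*$ and $N_{\mathrm{rank}}$ from below.

### A. A family of increment laws

Let $M\ge1$ be an integer, let $0<\eta<1$, and let $U$ be uniform on $(0,1)$. Define
$$
X=K+\eta G,\qquad
(K,G)=\begin{cases}
(-1,\,0)&\text{with probability }d,\\
(0,\,U)&\text{with probability }q,\\
(M,\,1+U)&\text{with probability }p,
\end{cases} \tag{14}
$$
where $d+q+p=1$ and $a=d-Mp>0$. We call these *down*, *small*, and *large* steps. The partial sums of $K$ and $G$ are denoted by $K_n$ and $G_n$. As $\eta\to0$,
$$
\kappa_P\to(d+M^2p)/a^2-1. \tag{15}
$$

**Lemma 4.** The walk $K_n$ stays strictly negative for all $n\ge1$ with probability $a$. For $\eta\le a/4$, the function $F$ is continuous on $(0,\infty)$, and for all $u\in[0,1]$,
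$$
0\le ae^{qu}-F(\eta u)\le\sum_{n>1/(2\eta)}\exp\Bigl(-\frac{na^2}{2(M+1)^2}\Bigr). \tag{16}
$$

*Proof.* By time reversal, the probability that $K_1,\dots,K_n$ are all negative equals the probability of a new strict minimum at time $n$. Down steps have size one, so the number of new minima up to time $n$ is $-\min_{k\le n}K_k$. Divided by $n$, this tends to $a$, which proves the first claim.

A positive value of $W$ is attained by some $S_n$ that contains a uniform summand. Hence, $W$ has no positive atoms.

The event $\{W\le\eta u\}$ is contained in the event $E$ that, for every $n$, either $K_n<0$, or $K_n=0$ and $G_n\le u$. A return to level zero from below needs a large step, which makes $G_n>1$. Thus, $E$ occurs exactly when the walk starts with $k\ge0$ small steps whose uniform variables sum to at most $u$, and afterwards stays negative. Therefore,
$$
\mathrm{prob}\{E\}=\sum_{k\ge0}\frac{q^ku^k}{k!}\,a=ae^{qu}.
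$$

If $E$ occurs and $W>\eta u$, then $K_n\le-1$ and $K_n+\eta G_n>0$ for some $n$. Since $G_n\le2n$, this requires $n>1/(2\eta)$ and $K_n>-2\eta n\ge-an/2$. Hoeffding's inequality and a union bound give (16). ∎

In particular, the law (14) belongs to $\mathcal P_\kappa$ for small $\eta$ whenever $a\le\gamma$ and the limit in (15) is below $\kappa$.

### B. Lower bounds for all estimators

**Theorem 3.** The shortest record in Problem 1 satisfies
$$
N^*\ge\frac{(1+\kappa)(\gamma-2\epsilon)^2-\gamma-2\epsilon}{4\epsilon^2}\,\ln\frac{1-\rho}{\rho} \tag{17}
$$
and, for fixed $\gamma$, $\kappa$, and $\rho$,
$$
\liminf_{\epsilon\to0}\epsilon^2N^*\ge z_{\rho/2}^2\,\gamma^2\kappa. \tag{18}
$$
Both bounds hold even if the estimator observes the increments $X(0),\dots,X(N-1)$.

*Proof of (17).* We may assume that the numerator is positive. Set
$$
M=\Bigl\lfloor\frac{(1+\kappa)(\gamma-2\epsilon)^2-\gamma}{2\epsilon}\Bigr\rfloor\ge1,\qquad p=\frac{2\epsilon}{M+\gamma}.
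$$
Let $P_0$ be the law (14) with $d=\gamma$ and no large steps. Let $P_1$ take a large step with probability $p$ and otherwise follow $P_0$. For $P_1$, we have $a=\gamma-2\epsilon$ and
$$
d+M^2p<\gamma+2\epsilon M\le(1+\kappa)a^2.
$$
Hence, both laws belong to $\mathcal P_\kappa$ for small $\eta$.

Since $\gamma e^{1-\gamma}>\gamma+\epsilon$, every threshold that is acceptable for $P_0$ has the form $\eta u$ with $u\in[0,1]$, once $\eta$ is small. By Lemma 4, it satisfies $\gamma e^{(1-\gamma)u}\le\gamma+\epsilon+o(1)$ as $\eta\to0$. Under $P_1$, the same threshold gives
$$
F(\eta u)\le(\gamma-2\epsilon)e^{(1-\gamma)u}\le\gamma-\epsilon-2\epsilon^2/\gamma+o(1).
$$
Thus, for small $\eta$, no threshold is acceptable for both laws.

As measures, $P_1\ge(1-p)P_0$. An estimator that satisfies (4) therefore fails under $P_1$ with probability at least $(1-p)^N(1-\rho)$, and this must not exceed $\rho$. Since $-\ln(1-p)\le p/(1-p)\le2\epsilon/M$, we obtain $N\ge\frac{M}{2\epsilon}\ln\frac{1-\rho}\rho$, which implies (17). ∎

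For (18), we use the following case of the local asymptotic minimax theorem [14, Theorem 8.11]. Consider $N$ i.i.d. observations from a family with a real parameter $\theta$, which is differentiable in quadratic mean at $0$ with Fisher information $1/v$. Suppose that, along a sequence $N\to\infty$, estimators $\tilde\theta$ satisfy
$$
\limsup\ \mathrm{prob}\{\sqrt N|\tilde\theta-\theta|>b\}\le\rho
$$
under $\theta=h/\sqrt N$ for every fixed $h$. Then $b\ge z_{\rho/2}\sqrt v$. Randomized estimators are covered by appending an independent uniform variable to each observation.

*Proof of (18).* Fix $\kappa_0\in((1-\gamma)/\gamma,\kappa)$ and $a_0<\gamma$ close to $\gamma$. Choose $p,d,q$ as in (9) with $\phi=a_0$, so that $K$ has mean $-a_0$ and variance $v=a_0^2\kappa_0$. Since $q\to1-a_0$ as $M\to\infty$, we may assume that
$$
u_0=\ln(\gamma/a_0)/q<1\qquad\text{and}\qquad\ln(\gamma/a_0)<\kappa_0.
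$$

Multiply the probability of each value $k$ of $K$ by $1-\theta(k+a_0)/v$. This gives a smooth family of laws of $(K,G)$, with Fisher information $1/v$ at $\theta=0$. It has $a=a_0+\theta$ and small-step probability $q_\theta=q(1-\theta a_0/v)$. The function $H(\theta,u)=(a_0+\theta)e^{q_\theta u}$ satisfies
$$
H(0,u_0)=\gamma,\qquad\partial_uH(0,u_0)=\gamma q,\qquad D:=\partial_\theta H(0,u_0)=\frac{\gamma}{a_0}\Bigl(1-\frac{\ln(\gamma/a_0)}{\kappa_0}\Bigr)>0.
$$
Restrict $\theta$ to a small fixed neighborhood of zero. For each $\epsilon$, choose $\eta$ so small that all these laws belong to $\mathcal P_\kappa$ and the error in (16) is at most $\epsilon^2$.

Suppose that (4) can be met with $N=\lfloor c/\epsilon^2\rfloor$ along a sequence $\epsilon\to0$. Set
$$
\tilde u=\tilde J/\eta,\qquad\tilde\theta=-\gamma q(\tilde u-u_0)/D.
$$
This is an estimator based on $N$ copies of $(K,G)$, whose law does not depend on $\eta$.

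Let $\theta=h/\sqrt N=\mathcal O(\epsilon)$. Since $H(0,1)>\gamma$, for small $\epsilon$ an acceptable threshold has $\tilde u\in[0,1]$ and $|H(\theta,\tilde u)-\gamma|\le\epsilon+\epsilon^2$. It follows that $\tilde u-u_0=\mathcal O(\epsilon)$, and Taylor's formula gives
$$
H(\theta,\tilde u)-\gamma=D(\theta-\tilde\theta)+\mathcal O(\epsilon^2).
$$
Thus, $\sqrt N|\tilde\theta-\theta|\le\sqrt c/D+o(1)$ with probability at least $1-\rho$. The minimax theorem yields
$$
c\ge z_{\rho/2}^2\,vD^2=z_{\rho/2}^2\,\gamma^2\kappa_0\Bigl(1-\frac{\ln(\gamma/a_0)}{\kappa_0}\Bigr)^2.
$$
Letting $a_0\uparrow\gamma$ and then $\kappa_0\uparrow\kappa$ proves (18). ∎

The right-hand side of (17) is unbounded in $\kappa$. Hence, unlike the i.i.d. problem, this problem has no distribution-free sample size, even among bounded increment laws.

### C. A lower bound for rank rules

We now choose a large step that is just big enough to move the whole window of acceptable ranks. A rank that is chosen independently of the record can then be correct for only one value of the number of large steps.

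**Theorem 4.** For fixed $\gamma$, $\kappa$, and $\rho$,
$$
\liminf_{\epsilon\to0}\epsilon^2N_{\mathrm{rank}}\ge\frac{\gamma^2\kappa-\gamma(1-\gamma)}{4\ln\frac1{1-\rho}}. \tag{19}
$$

*Proof.* Suppose that rank rules satisfy (4) along a sequence $\epsilon\to0$ with $\epsilon^2N\to c$, where $c$ is below the right-hand side. By (18), $c>0$. Since $\rho<1/2$, we can choose $x>2$ and $\Lambda\in(\ln\frac1{1-\rho},1)$ with
$$
\Lambda x^2c<\gamma^2\kappa-\gamma(1-\gamma).
$$
In (14), take
$$
M=\lceil x\epsilon N\rceil,\qquad p=\Lambda/N,\qquad a=\gamma-\epsilon-\epsilon^2,\qquad d=a+Mp.
$$
Then $Mp\to0$, $d\to\gamma$, and $M^2p\to\Lambda x^2c$. The limit in (15) is therefore below $\kappa$ for small $\epsilon$.

Define $u$ by $ae^{qu}=\gamma+\epsilon+2\epsilon^2$, so that $\gamma qu\sim2\epsilon$. Choose $\eta<1/(2N)$ so small that the law belongs to $\mathcal P_\kappa$ and the error in (16) is at most $\epsilon^2$. Then $F(0)<\gamma-\epsilon$ and $F(\eta u)>\gamma+\epsilon$. An acceptable threshold lies in $(0,\eta u)$, which for a rank rule requires
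$$
C_N(0)\le m\le C_N(\eta u). \tag{20}
$$

First, we bound the width of this window. If $0<y(k)\le\eta u$, then $y(k)$ is the sum of a segment of increments ending with $X(k-1)$. Since $2\eta N<1$, the $K$-parts of this segment sum to zero. Its $G$-parts sum to at most $u<1$, so it contains no large step, and hence only small steps. For $k\ge2$, it follows that
$$
0<X(k-1)\le\eta u\qquad\text{and}\qquad X(k-2)\le y(k-1)\le\eta u.
$$
The event $\{0<X(k-1)\le\eta u,\ X(k-2)\le\eta u\}$ has probability $qu(d+qu)\sim2\epsilon$. Two such events are independent if their indices differ by at least two. Their number thus has mean asymptotic to $2\epsilon N\to\infty$, and variance at most three times the mean. Since $x>2$, Chebyshev's inequality gives
$$
\mathrm{prob}\{C_N(\eta u)-C_N(0)<M\}\to1. \tag{21}
$$

Next, we locate the window. A nonempty segment of the record has a nonpositive sum exactly when its $K$-parts have a negative sum. Hence, $y(k)=0$ exactly when $K_k$ is a new strict minimum, and $C_N(0)=-\min_{0\le k\le N}K_k$.

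By time reversal, $K_N-\min_{k\le N}K_k$ is distributed as $\max_{k\le N}K_k$. This maximum is positive only if a large step is taken from one of the levels $-M+1,\dots,0$. After each visit to a level, the walk stays below it forever with probability $a$, so each level is visited at most $1/a$ times on average. The maximum is thus positive with probability at most $Mp/a\to0$. If $\Delta$ and $\Pi$ denote the numbers of down steps and large steps, we obtain
$$
\mathrm{prob}\{C_N(0)=\Delta-M\Pi\}\to1. \tag{22}
$$

Finally, by (20)–(22), outside an event of vanishing probability a success requires
$$
0\le m-\Delta+M\Pi<M.
$$
Given $(m,\Delta)$, at most one value of $\Pi$ satisfies this condition. Since $m$ is independent of the increments, the conditional law of $\Pi$ is binomial with parameters $N-\Delta$ and $p/(p+q)$. Its mean tends to $\Lambda$ in probability, so its total variation distance from the Poisson law with mean $\Lambda$ tends to zero in probability.

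Because $\Lambda<1$, the largest atom of that Poisson law is $e^{-\Lambda}$. The success probability is therefore at most $e^{-\Lambda}+o(1)$. Since $e^{-\Lambda}<1-\rho$, this contradicts (4). ∎

### D. Discussion and comparison of the bounds

Theorems 2 and 3 give
$$
z_{\rho/2}^2\,\gamma^2\kappa\ \le\ \liminf_{\epsilon\to0}\epsilon^2N^*\ \le\ \limsup_{\epsilon\to0}\epsilon^2N^*\ \le\ 2\ln(2/\rho)\,\gamma^2\kappa.
$$
Since $z_{\rho/2}^2\sim2\ln(2/\rho)$ as $\rho\to0$, the estimator (12) is optimal in the high-confidence limit, including the constant. We do not determine the constant at fixed $\rho$. At $\rho=0.05$, the two bounds differ by a factor of about $1.92$.

Theorem 4 and (11) show that $\epsilon^2N_{\mathrm{rank}}$ is of order $1/\rho$ in the same limit. Neither a different choice of rank nor random subsampling removes this loss.

This does not contradict the experiment in [1]. There, a threshold computed from a random subsample is tested on the rest of the same record. Such a test measures agreement with the empirical distribution of that record, and does not measure how far this distribution is from $F$.

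The dependence on $\gamma$ changes as well. The factor $\gamma(1-\gamma)$ in (1) vanishes as the false alarm rate tends to zero, but $\gamma^2\kappa$ does not. The worst-case cost of correlation is thus largest for small false alarm rates.

## V. Numerical example

We evaluate the bounds for the parameters of the CUSUM simulation in [1]. There, $\|r(k)\|_2^2$ has a $\chi^2(4)$ distribution and $\delta=6$, so $\mu=2$, $\sigma^2=8$, and $\kappa_P=2$. With $\gamma=0.95$, this law belongs to $\mathcal P_2$, because it has a density and $F(0)\le\mathrm{prob}\{X\le0\}<0.81$.

For $\epsilon=0.01$ and $\rho=0.05$, the smallest i.i.d. sample size of [1] is $2180$. The table lists our bounds for $\kappa=2$. The first three rows are valid at $\epsilon=0.01$. The last two are only the leading terms of asymptotic lower bounds.

| Sample size | $\rho=0.05$ | $\rho=0.001$ |
|---|---|---|
| Necessary for every estimator, (17) | $11\,960$ | $28\,054$ |
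| Sufficient for (12) with $n=3000$ | $180\,000$ | $369\,000$ |
| Sufficient for the order statistic, (11) | $7.23\cdot10^5$ | $3.62\cdot10^7$ |
| Leading term of (18), every estimator | $6.9\cdot10^4$ | $2.0\cdot10^5$ |
| Leading term of (19), rank rules | $8.6\cdot10^4$ | $4.4\cdot10^6$ |

Here, the factor $\gamma\kappa/(1-\gamma)$ equals $38$. Already the finite bound (17) shows that no estimator can meet (4) at $\rho=0.05$ with five times the i.i.d. sample size. The lower bounds concern the whole class $\mathcal P_2$, and an individual law, such as the one from Gaussian residuals, can be easier.

## VI. Conclusion

We studied the length of the record that is needed to tune a CUSUM detector without resetting, for i.i.d. increments with a known bound on the ratio of variance to squared mean. For false alarm rates below one half, the sharp variance bound $\gamma^2\kappa$ takes the place of $\gamma(1-\gamma)$. It determines the shortest record over $\mathcal P_\kappa$ in the limit of small tolerance and high confidence. An estimator based on restarted blocks attains this length, while order statistics do not, even after random subsampling.

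The exact constants for $N^*$ and $N_{\mathrm{rank}}$ at a fixed confidence level remain open. It would also be useful to extend the results to correlated residuals.
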